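# Limits of Volterra Anti-Aliasing Filters for Gaussian Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among linear time-invariant anti-aliasing filters, an energy compaction filter minimizes the information that $M$-fold decimation loses about a Gaussian signal in independent Gaussian noise. We ask how far a Volterra filter of degree $d$ can improve on it, assuming positive spectra, absolutely summable autocorrelations, and no noise after the filter. Time-invariant quadratic filters already approach the optimum of time-varying linear sampling. No filter of degree $d$ beats that optimum by more than $M\ln(150d)$ nats per output sample, whatever its memory. For white processes with signal-to-noise ratio $\rho$ and any fixed memory of at least $5M$ samples, the infimal loss is $\frac{M-1}{2}\ln(1+\rho\,d^{-2+o(1)})$ as $d\to\infty$, uniformly in $\rho$.

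## I. Introduction

A decimator keeps one of every $M$ samples, and the filter in front of it decides what these samples contain. The linear filter with the least reconstruction error passes the strongest of each set of aliased spectral components [1], [2]. Geiger and Kubin [3] replaced this criterion by the information lost about a relevant signal. For a Gaussian signal in Gaussian noise, they proved that the best linear filter passes the alias with the largest signal-to-noise ratio (SNR). Chen et al. [4] and Kipnis et al. [5] obtained filters of the same type for channel capacity and for the distortion-rate function. The strongest related result we know of is due to Chen, Goldsmith, and Eldar [6]. Over a wide class of time-varying linear samplers, the best one extracts the frequency set of the right measure with the largest SNR, whether or not this set is aliasing-free.

All these optima are linear. With arbitrary nonlinear filters the problem is trivial, because interleaving digits packs $M$ real numbers into one. Shannon discussed this map in [7], and analog compression studies what remains possible under regularity constraints [8]. The standard class between the two extremes consists of Volterra filters, whose output is a polynomial in finitely many input samples. Their coefficients are unconstrained, and they may act jointly on arbitrarily long stretches of the input. It is therefore not evident that a bound on the degree limits their performance at all.

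We prove three results for the Gaussian signal-plus-noise model with positive spectra and absolutely summable autocorrelations. First, time-invariant filters of degree two approach the time-varying linear optimum (Section III). They can retain almost $M$ times as much information as the filter of [3]. Second, degree $d$ gains at most $M\ln(150d)$ nats per output sample beyond that optimum, and it cannot push the loss below order $d^{-2M/(M-1)}$ (Section IV). Both bounds are independent of the memory. Third, for a fixed memory of at least $5M$ samples and fixed spectra, the infimal loss is $d^{-2}$ up to logarithmic factors (Section V). For white processes, the bounds match in this sense at every SNR.

The second result rests on an entropy inequality for polynomial maps. It is related to Yomdin's quantitative Sard theorem [9], whose dependence on the number of inputs was tracked in [10] for a fixed number of outputs. In a decimator the number of outputs grows with the number of inputs, so the constants must be exponential in both. We obtain such constants from a symplectic identity. Section VI gives examples, and Section VII describes the gap that remains for unrestricted memory.

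## II. Preliminaries and Notation

We use the notation of [3]. A process $\mathbf Z$ has samples $Z_t$, and $Z_{\mathbb J}$ collects those with $t\in\mathbb J$. The $M$-fold blocking of $\mathbf Z$ is $\mathbf Z^{(M)}$, where $M\ge2$. Entropy and differential entropy are $H$ and $h$, logarithms are natural, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.** $\mathbf S$ and $\mathbf N$ are independent, zero-mean, stationary Gaussian processes with absolutely summable autocorrelations and strictly positive power spectral densities (PSDs) $S_S$ and $S_N$. The filter input is $X_t=S_t+N_t$.

Let $\rho=S_S/S_N$, with minimum $\rho_-$ and maximum $\rho_+$, and let $\kappa=\max S_X/\min S_X$. We scale the processes so that $1\le S_X\le\kappa$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $\kappa$ and may change from line to line.

**Definition 1 (Volterra Decimator).** A Volterra filter of degree $d\ge1$ and memory $\ell\ge M$ is a real polynomial $F$ in $\ell$ variables of total degree at most $d$. The decimator output is
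$$Y_j=F(X_{jM},X_{jM-1},\dots,X_{jM-\ell+1}).$$

**Definition 2 (Relevant Information Loss Rate [3]).** With $\bar I(\mathbf S^{(M)};\mathbf W)=\lim_k\frac1kI(S_1^{kM};W_1^k)$, the loss of $F$ is
$$\bar L(F)=\bar I(\mathbf S^{(M)};\mathbf X^{(M)})-\bar I(\mathbf S^{(M)};\mathbf Y).$$
Its infimum over filters of degree $d$ and memory $\ell$ is $\bar L_{d,\ell}$, and $\bar L_d=\inf_\ell\bar L_{d,\ell}$.

The first term of $\bar L(F)$ equals $\frac M{4\pi}\int_{-\pi}^\pi\ln(1+\rho)\,d\theta$. Our benchmark is the filter bank loss
$$\bar L_{\rm fb}=\min_{\Omega}\frac M{4\pi}\int_{[-\pi,\pi]\setminus\Omega}\ln(1+\rho)\,d\theta,\tag{1}$$
where $\Omega$ ranges over sets of measure $2\pi/M$. This is the counterpart of the bound in [6] for discrete time and a fixed input. By [3, Cor. 1], the least loss of a linear time-invariant filter is (1) with $\Omega$ restricted to aliasing-free sets.

The outputs $Y=Y_1^k$ depend on the $n=kM+\ell-M$ samples indexed by $\mathbb J=\{M-\ell+1,\dots,kM\}$. Write $X=X_{\mathbb J}$ and $S=S_{\mathbb J}$, and let $\Sigma_X,\Sigma_S,\Sigma_N$ be the covariance matrices on $\mathbb J$. With $Z$ standard Gaussian and independent of $X$, put
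$$R_s=X+Z/\sqrt s,\qquad\Lambda_k(s)=\tfrac1kI(X;R_s|Y).$$

**Lemma 1.** Let Assumption 1 hold.

(a) Fix $P$, and consider vector-valued processes $\mathbf W$ for which the law of $(\mathbf S^{(M)},\mathbf W)$ is invariant under shifts by $P$. The rate $\bar I(\mathbf S^{(M)};\mathbf W)$ exists and is lower semicontinuous under weak convergence of the finite-dimensional joint distributions.

(b) For every Volterra filter, $\bar L(F)=\lim_k\frac1kI(S;X|Y)$.

(c) Invertible linear maps take $X$ to a standard Gaussian vector $U$ and $S$ to $(\sqrt{\rho_i}\,U_i+Z_i)_{i\le n}$. Here $\rho_1\le\dots\le\rho_n$ are the eigenvalues of $\Sigma_N^{-1}\Sigma_S$, and they lie in $[\rho_-,\rho_+]$. Moreover,
$$\Lambda_k(\rho_-/\kappa)\le\tfrac1kI(S;X|Y)\le\Lambda_k(\rho_+).$$

*Proof:* See Appendix E.

## III. Relevant Information Loss: Quadratic Filters

To extract a frequency set that is not aliasing-free, a linear sampler needs several branches or a modulator [4], [6]. A single time-invariant quadratic filter needs neither.

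**Theorem 1.** Under Assumption 1, $\bar L_2\le\bar L_{\rm fb}$.

*Proof:* See Appendix A.

A long comb filter turns the input into a nearly periodic sequence that is nearly independent of the current samples. A quadratic filter can use this sequence as a modulating waveform, much as the modulated wideband converter uses pseudorandom ones [11]. The receiver does not know the waveform, but its slow variation makes this harmless.

## IV. Relevant Information Loss: Arbitrary Memory

The filters of Theorem 1 draw their strength from long memory. The next inequality limits what memory can achieve.

**Lemma 2.** Let $f:\mathbb R^n\to\mathbb R^k$, $k<n$, be a polynomial map of degree at most $d$ such that $J_f=\det(Df\,Df^T)^{1/2}$ is not identically zero. For a standard Gaussian vector $U$,
$$h(f(U))\le\mathbb E\ln J_f(U)+(n-k)\ln d+\frac k2\ln(2\pi)+n\Big(\frac12+\ln32\Big).$$

*Proof:* See Appendix E.

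The inequality involves the mean logarithm of $J_f$ and not its maximum, and it contains no term of order $n\ln n$. It therefore passes to information rates.

**Theorem 2.** Under Assumption 1, every Volterra filter of degree $d$ and of any memory satisfies
$$\bar L(F)\ge\bar L_{\rm fb}-M\ln(150d)\tag{2}$$
and
$$\bar L(F)\ge\frac{M-1}2\ln\Big(1+\frac{\rho_-}{(150d)^{2M/(M-1)}}\Big).\tag{3}$$

*Proof:* See Appendix B.

Theorems 1 and 2 determine the optimum for each degree within an additive constant that does not depend on the spectra.

**Corollary 1.** Under Assumption 1, for every $d\ge2$,
$$\bar L_{\rm fb}-M\ln(150d)\le\bar L_d\le\bar L_{\rm fb}.$$

By (3), no family of filters of bounded degree becomes lossless as its memory grows.

## V. Relevant Information Loss: Bounded Memory

When the memory is small compared with the degree, the exponent in (3) improves to two.

**Theorem 3.** Under Assumption 1, every Volterra filter of degree $d$ and memory $\ell$ satisfies
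$$\bar L(F)\ge\frac{M-1}2\ln\Big(1+\frac{c\,\rho_-}{\ell^6d^2}\Big).$$

*Proof:* See Appendix C.

This exponent is attained by a short filter without cross terms.

**Theorem 4.** Let Assumption 1 hold and let $d\ge3$. There are polynomials $p_i$ of degree at most $d$, depending only on $M$, $d$, and $S_X$, such that $F(x_0,\dots,x_{5M-1})=\sum_ip_i(x_i)$ satisfies
$$\bar L(F)\le\frac{M-1}2\ln\Big(1+\frac{\rho_+(\ln d)^C}{d^2}\Big).$$

*Proof:* See Appendix D.

The construction smooths the interleaving of digits. Up to logarithms, one output then locates its inputs within $t/d$, except with probability of order $1/t$. This tail is too heavy to give a mean-squared error of order $d^{-2}$. We therefore describe each sample five times and take a median.

For white processes $\kappa=1$, and Theorems 3 and 4 combine as follows.

**Corollary 2.** Let $\mathbf S$ and $\mathbf N$ be independent, white, and Gaussian with SNR $\rho$. Fix $M$ and let $5M\le\ell\le d^{o(1)}$. As $d\to\infty$,
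$$\bar L_{d,\ell}=\frac{M-1}2\ln\big(1+\rho\,d^{-2+o(1)}\big),$$
where the $o(1)$ term is uniform in $\rho>0$.

## VI. Examples

Suppose first that $\rho$ has period $2\pi/M$. All aliases of a frequency then have the same SNR, so the best linear time-invariant filter retains exactly a fraction $1/M$ of the available information. Now let $\rho$ be large on a fraction at most $1/M$ of each period and close to zero elsewhere. Then $\bar L_{\rm fb}$ is close to zero, and a quadratic filter retains almost everything. The step from degree one to degree two can thus save arbitrarily many nats.

Suppose next that both processes are white. The linear optimum and $\bar L_{\rm fb}$ both equal $\frac{M-1}2\ln(1+\rho)$, which is the loss without any filter. By Corollary 2, a Volterra filter divides the SNR in this expression by about $d^2$. Asymptotically, each doubling of the degree is worth 6 dB. If the memory is unrestricted, Theorems 2 and 4 give, for $d\ge3$,
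$$(M-1)\ln d-C\ln\ln d\le\sup_{\rho>0}\big(\bar L_{\rm fb}-\bar L_d\big)\le M\ln(150d).\tag{4}$$

## VII. Discussion and Outlook

The optimality of energy compaction for Gaussian processes depends on linearity. Degree two removes the requirement that the passband be aliasing-free. Higher degrees gain only logarithmically more, although they drive the loss to zero at any fixed SNR.

We have not determined the exact exponent for unrestricted memory. For fixed spectra, $\bar L_d$ lies between orders $d^{-2M/(M-1)}$ and $d^{-2+o(1)}$, and the two sides of (4) differ by about $\ln d$. The extra term comes from the worst-case count of preimages in (6) below.

As in [3], the output is observed exactly. Both constructions rely on this, and we do not propose them as practical designs. The lower bounds remain valid if independent noise or a quantizer follows the filter, by data processing.

## Appendix A: Proof of Theorem 1

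We may use non-causal filters of finite memory, since delaying the output does not change the information rate.

*The target band.* Fix an even $P$ and split the frequency circle into the $PM$ intervals $(2\pi a/PM,\,2\pi(a+1)/PM)$. Let $\Omega$ be a symmetric union of $P$ of them. Since $\rho$ is even and continuous, the best such $\Omega$ attains (1) in the limit $P\to\infty$.

Let $\mathbf V$ be $\mathbf X$ filtered by the indicator of $\Omega$. After adding independent white noise of variance $\delta$ to $\mathbf V$, its information rate with $\mathbf S$ is $\frac1{4\pi}\int_\Omega\ln\frac{S_X+\delta}{S_N+\delta}\,d\theta$ per sample [12]. Data processing and $\delta\to0$ give
$$\bar I(\mathbf S^{(M)};\mathbf V^{(M)})\ge\frac M{4\pi}\int_\Omega\ln(1+\rho)\,d\theta.$$
It therefore suffices to approach the left side with quadratic filters.

*The filter.* Let $\mathbf V^T$ be $\mathbf X$ filtered by the $T$-th partial Fourier sum of the indicator of $\Omega$. Put
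$$A^T_{j,i}=\frac1{\sqrt T}\sum_{u=1}^TX_{jM-PM(2iT+u)},\qquad Y^T_j=\sum_{i=0}^{PM-1}A^T_{j,i}V^T_{jM-i}.$$
This is a Volterra decimator of degree two.

Let $T\to\infty$. Then $V^T_t\to V_t$ in mean square. By absolute summability, the covariance of $A^T_{j,i}$ with any fixed $S_t$ or $X_t$ tends to zero. So does its covariance with $A^T_{j',i'}$ for $i'\ne i$. With $r_X$ the autocorrelation of $\mathbf X$,
$$\mathbb E\,A^T_{j,i}A^T_{j',i}\to\sum_{u\in\mathbb Z}r_X[(j-j')M+PMu]=\frac1{PM}\sum_{a=0}^{PM-1}S_X(e^{\jmath2\pi a/PM})\,e^{\jmath2\pi a(j-j')/P}.$$
On one period this is a positive definite circulant matrix. Hence the coefficients converge in distribution to a $P$-periodic Gaussian array $A_{j,i}$, independent of $(\mathbf S,\mathbf X)$, whose entries over one period form a vector $A$ with a density.

Put $Y^\infty_j=\sum_iA_{j,i}V_{jM-i}$. Then
$$\liminf_T\bar I(\mathbf S^{(M)};\mathbf Y^T)\ge\bar I(\mathbf S^{(M)};\mathbf Y^\infty)\ge\bar I(\mathbf S^{(M)};(\mathbf Y^\infty,A)).\tag{5}$$
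The first inequality is Lemma 1(a). For the second, appending a finitely valued quantization of $A$ changes each mutual information by a bounded amount and leaves the rate unchanged. Refining the quantization and using Lemma 1(a) again gives the claim.

*Recovery of the band.* Write $V_t=\int_\Omega e^{\jmath t\theta}d\xi(\theta)$. Let $\theta_a=\theta+2\pi a/PM$, where $a$ indexes the $P$ intervals of $\Omega$. For $1\le j\le P$,
$$Y^\infty_{j+Pu}=\int_0^{2\pi/PM}e^{\jmath PMu\theta}\sum_aG_{ja}(\theta)\,d\xi(\theta_a),\qquad G_{ja}(\theta)=\sum_iA_{j,i}e^{\jmath(jM-i)\theta_a}.$$
The $P$ vectors $(e^{-\jmath i\theta_a})_{0\le i<PM}$ are orthogonal, so complex values of $A$ can produce any matrix $G(\theta)$. Thus $\det G(\theta)$ is a nonzero polynomial in $A$. By Fubini's theorem, almost surely $G(\theta)$ is invertible for almost every $\theta$. Apply $G^{-1}$ on the set where its norm is below a threshold, and let the threshold grow. This recovers $\mathbf V$ in mean square, so $\mathbf V$ is a function of $(\mathbf Y^\infty,A)$.

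Finally, replace each block of $PM$ samples of $\mathbf V$ by its conditional mean given $A$ and the outputs within distance $w$ of the block. By data processing, the information rate of this process is at most the right side of (5). The process converges to $\mathbf V$ in mean square as $w\to\infty$. By Lemma 1(a), the right side of (5) is at least $\bar I(\mathbf S^{(M)};\mathbf V^{(M)})$. ∎

## Appendix B: Proof of Theorem 2

In the coordinates of Lemma 1(c), $Y=f(U)$ for a polynomial map $f:\mathbb R^n\to\mathbb R^k$ of degree at most $d$. Put $m=n-k$.

We may assume $J_f\not\equiv0$. Indeed, $f_\delta(x)=f(x)+\delta(x_1,\dots,x_k)$ has this property for all small $\delta\ne0$. Lower semicontinuity of mutual information [12] gives $I(S;f(U))\le\liminf_{\delta\to0}I(S;f_\delta(U))$. A common lower bound on the losses of the $f_\delta$ therefore holds for $f$.

Let $\mathbb I=\mathbb I(U)$ be a set of $k$ columns of $Df(U)$ whose minor is largest in absolute value, with ties broken in a fixed order. Let $W\in\mathbb R^m$ collect the coordinates of $U$ outside $\mathbb I$. Then $H(\mathbb I)\le n\ln2$. By the Cauchy–Binet formula, the chosen minor is at least $2^{-n/2}J_f(U)$ in absolute value.

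For each value of $\mathbb I$, this minor is, up to sign, the Jacobian determinant of $U\mapsto(Y,W)$. By Bézout's theorem, each point has at most $d^k$ nonsingular preimages under this map. The change-of-variables formula yields
$$h(Y,W|\mathbb I)\ge\frac n2\ln(2\pi e)-\frac{3n}2\ln2+\mathbb E\ln J_f(U)-k\ln d.\tag{6}$$
The logarithm of the modulus of a nonzero polynomial is Gaussian integrable, and $Y$ and $W$ have finite variances. All entropies here are therefore finite. Subtract $h(Y|\mathbb I)\le h(Y)$ and use Lemma 2. Since $2^{6.5}\sqrt e<150$,
$$h(W|Y,\mathbb I)\ge\frac m2\ln(2\pi)+\frac n2-n\ln(150d).\tag{7}$$
As $\mathbb I$ and $W$ are functions of $U$,
$$I(S;X|Y)\ge I(S;W|Y,\mathbb I).\tag{8}$$

*Proof of (2).* The error $U_i-\mathbb E[U_i|S]$ has variance $1/(1+\rho_i)$. Bounding entropy by a Gaussian cross-entropy,
$$
\begin{aligned}
h(W|S,Y,\mathbb I)&\le\frac12\mathbb E\sum_{i\notin\mathbb I}\Big[\ln\frac{2\pi}{1+\rho_i}+(1+\rho_i)(U_i-\mathbb E[U_i|S])^2\Big]\\
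&\le\frac m2\ln(2\pi)-\frac12\sum_{i=1}^m\ln(1+\rho_i)+\frac n2.
\end{aligned}
$$
With (7) and (8),
$$I(S;X|Y)\ge\frac12\sum_{i=1}^m\ln(1+\rho_i)-n\ln(150d).$$
Under Assumption 1, the empirical distribution of the $\rho_i$ converges to the distribution of $\rho$ at a uniform frequency [13, Ch. 5]. Since $n/k\to M$ and $m/n\to1-1/M$, dividing by $k$ and using Lemma 1(b) proves (2).

*Proof of (3).* From $S$, $\mathbb I$, and additional independent noise, one can form $W+Z'/\sqrt{\rho_-}$ with $Z'$ standard Gaussian and independent of $U$. The conditional entropy power inequality, (7), and (8) give
$$I(S;X|Y)\ge\frac m2\ln\Big(1+\frac{\rho_-}{2\pi e}e^{2h(W|Y,\mathbb I)/m}\Big)\ge\frac m2\ln\big(1+\rho_-(150d)^{-2n/m}\big).$$
Divide by $k$ and let $k\to\infty$. ∎

## Appendix C: Proof of Theorem 3

We bound the minimum mean-squared error (MMSE) of $X$ given $(Y,R_s)$ by a van Trees argument [14] along the level sets of the filter. The degree enters through a count of level crossings on lines, in the spirit of [15].

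*One window.* In this appendix, $n\ge4\ell$ denotes the length of a window of consecutive indices in $\mathbb J$. Reveal all samples outside the window. The vector $x$ of samples inside it is then Gaussian, with some mean $\mu$ and a covariance matrix $\Sigma\succeq\mathbf I$.

At most $(n+2\ell)/M$ outputs depend on $x$. They form a polynomial map $f$. If $r$ is the generic rank of $Df$, then
$$m:=n-r\ge n\Big(1-\frac1M\Big)\Big(1-\frac{2\ell}n\Big)\ge1.\tag{9}$$

Let $\Pi(x)$ be the orthogonal projector onto $\ker Df(x)$. Almost everywhere, $\Pi=\mathbf I-A^T(AA^T)^{-1}A$, where $A$ consists of $r$ generically independent rows of $Df$. The entries of $\Pi$ are thus rational functions of degree at most $2nd$, bounded by one in absolute value.

On almost every axis-parallel line, such an entry extends smoothly, and it is constant or takes each value at most $2nd$ times. Its total variation on the line is therefore at most $4nd$. The conditional density of $x_i$ given the other coordinates is at most one, so $\mathbb E|\partial_i\Pi_{ij}|\le4nd$. The vector $b$ with entries
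$$b_j=\sum_i\partial_i\Pi_{ij}-\big(\Pi\Sigma^{-1}(x-\mu)\big)_j$$
hence satisfies $\mathbb E|b|\le4n^3d+\sqrt n\le B:=5n^3d$.

Let $R=x+Z/\sqrt s$. Take a smooth, compactly supported estimator $g$, put $e=x-g(f(x),R)$, and define $z>0$ by $\mathbb E|e|^2=mz^2$. For $t>0$, the map $\phi(e)=e/\sqrt{1+|e|^2/t^2}$ satisfies
$$|\phi(e)|\le\min\{|e|,t\},\qquad D\phi(e)\succeq\Big(1-\frac{3|e|^2}{2t^2}\Big)\mathbf I.$$

Integrate the divergence in $x$ of $\Pi\phi(e)$ by parts against the joint density of $(x,R)$. This is justified line by line by the bounds above. The gradient in $x$ of the log-density is $-\Sigma^{-1}(x-\mu)+\sqrt sZ$. The derivatives of $g$ cancel because $Df\,\Pi=0$. We obtain
$$\mathbb E\operatorname{tr}(\Pi\,D\phi(e))=-\mathbb E\langle b,\phi(e)\rangle-\sqrt s\,\mathbb E\langle\Pi Z,\phi(e)\rangle.$$
Since $\mathbb E|\Pi Z|^2=m$, it follows that
$$m\Big(1-\frac{3mz^2}{2t^2}\Big)\le tB+mz\sqrt s.$$
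The choice $t^3=m^2z^2/B$ gives
$$1\le z\sqrt s+3(zB)^{2/3}.\tag{10}$$
The admissible $g$ are dense in $L^2$, so (10) also holds for the MMSE estimator.

One of the two terms in (10) is at least $1/2$, which gives $z^2\ge c/(s+B^2)$. If $z\sqrt s<1$, then (10) also gives $z\sqrt s\ge1-3(B^2/s)^{1/3}$. In every case, therefore, $sz^2\ge1-6(B^2/s)^{1/3}$.

*All windows.* Let $\mathcal E(s)=\liminf_k\frac1k\mathbb E|X-\mathbb E[X|Y,R_s]|^2$. Revealing samples cannot increase the MMSE. Tiling $\mathbb J$ by windows and using (9),
$$\mathcal E(s)\ge(M-1)\Big(1-\frac{2\ell}n\Big)\max\Big\{\frac c{s+B^2},\ \frac{1-6(B^2/s)^{1/3}}s\Big\}.$$
Put $s=\ell^6d^2u$. With $n=4\ell$, the quantity $\ell^6d^2\mathcal E(s)/(M-1)$ is at least $c/(1+u)$. For $u\ge1$, the choice $n=\lceil4\ell u^{1/9}\rceil$ shows that it is also at least $(1-Cu^{-1/9})/u$.

The I-MMSE relation [16], applied conditionally on $Y$, states that the derivative of $I(X;R_s|Y)$ in $s$ is half the MMSE. Let $u_0=\rho_-/(\kappa\ell^6d^2)$. Lemma 1 and Fatou's lemma give
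$$\bar L(F)\ge\frac12\int_0^{\rho_-/\kappa}\mathcal E(s)\,ds\ge\frac{M-1}2\max\{c\ln(1+u_0),\ \ln u_0-C\}.$$
For a sufficiently small constant $c'$, the maximum is at least $\ln(1+c'u_0)$. To see this, use the first entry for $u_0\le2e^C$ and the second otherwise. ∎

## Appendix D: Proof of Theorem 4

By Lemma 1, it suffices to show that for all $s>0$,
$$\Lambda(s):=\limsup_k\Lambda_k(s)\le\frac{M-1}2\ln\Big(1+\frac{s(\ln d)^C}{d^2}\Big).\tag{11}$$
The filter $F=x_0$ gives $\Lambda(s)\le\frac{M-1}2\ln(1+\kappa s)$. Since $\ln3>1$, this settles any bounded range of $d$ after enlarging $C$. We therefore assume that $d$ is large in terms of $M$ and $\kappa$. Put $\ell=5M$ and $\beta=4^\ell$.

*Step 1: Interleaving.* For $\vartheta\in[0,1)$ with binary digits $b_1,b_2,\dots$, let $\psi(\vartheta)=\sum_{t\ge1}b_t\beta^{-t}$. For a vector $\boldsymbol\vartheta\in[0,1)^\ell$, let $\Psi(\boldsymbol\vartheta)=\sum_{i=0}^{\ell-1}4^{-i}\psi(\vartheta_i)$. Each binary digit occupies its own position in the base-4 expansion of $\Psi$.

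If two vectors first differ at digit level $t$, their distance in the maximum norm is at most $2^{1-t}$, while their images differ by at least $c\beta^{-t}$. Hence
$$|\Psi(\boldsymbol\vartheta)-\Psi(\boldsymbol\vartheta')|\ge c\,\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|_\infty^{2\ell}.\tag{12}$$

*Step 2: Smoothing.* Extend $\psi$ to an even function of period two. Let $r=4\ell+1$, and let $K$ be the Jackson kernel
$$K(u)\propto\Big(\frac{\sin(\pi\lfloor d/r\rfloor u/2)}{\sin(\pi u/2)}\Big)^{2r},$$
normalized to unit integral on $[-1,1]$. On that interval, $K+|K'|/d\le Cw$ with $w(u)=d(1+d|u|)^{-2r}$. The convolution $\psi*K$ equals $p(\cos\pi\vartheta)$ for a polynomial $p$ of degree at most $d$, and $|p|\le1$ on $[-1,1]$.

Define $\varepsilon(\vartheta)\ge0$ by
$$\varepsilon(\vartheta)^{2\ell}=\int_{-1}^1|\psi(\vartheta-u)-\psi(\vartheta)|\,w(u)\,du.$$
Since $\int K=1$ and $\int K'=0$, for $|\vartheta'-\vartheta|\le1/d$ we have
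$$|(\psi*K-\psi)(\vartheta)|\le C\varepsilon(\vartheta)^{2\ell},\qquad|(\psi*K)'(\vartheta')|\le Cd\,\varepsilon(\vartheta)^{2\ell}.\tag{13}$$

Let $\delta_t$ be the distance from $\vartheta$ to $2^{-t}\mathbb Z$. A shift smaller than $\delta_t$ does not change the $t$-th digit, so
$$\varepsilon(\vartheta)^{2\ell}\le C\sum_{t\ge1}\beta^{-t}(1+d\delta_t)^{-8\ell}.$$
Let $\tau\ge0$ be an integer. If $d\delta_t\ge2^{(\tau-t)/2}$ for all $t\le\tau$, the sum is at most $C\beta^{-\tau}$, and thus $\varepsilon(\vartheta)\le C2^{-\tau}$. The condition fails on a set of measure at most $\sum_{t\le\tau}2^{t+1}2^{(\tau-t)/2}/d\le C2^\tau/d$. Consequently, for all $\delta>0$,
$$\operatorname{Leb}\{\vartheta\in[0,1]:\varepsilon(\vartheta)>\delta\}\le\frac C{d\delta}.\tag{14}$$

*Step 3: The filter.* Let $\eta_0=d^{1-2\ell}/\ln d$. For offsets $a_i\in[0,1]$ and a slope $\eta\in[\eta_0,2\eta_0]$, chosen below, put
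$$p_i(x)=4^{-i}p\Big(\frac{x+a_i}{\ln d}\Big)+\eta x\,1_{\{i=0\}},\qquad\vartheta_i(x)=\frac1\pi\arccos\frac{x+a_i}{\ln d}.$$
Call a sample *in range* if $|X_t|\le\frac14\ln d$. A sample is out of range with probability at most $d^{-4}$. Let $\varepsilon_j=\max_i\varepsilon(\vartheta_i(X_{jM-i}))$, where samples out of range contribute zero.

Given $Y_j$, choose an in-range vector $\hat x$ that minimizes $|\Psi(\boldsymbol\vartheta(\hat x))+\eta\hat x_0-Y_j|$ to within $d^{-2\ell}$. Suppose the true input $x$ is in range, and let $\delta=\|\boldsymbol\vartheta(\hat x)-\boldsymbol\vartheta(x)\|_\infty$. Then $\|\hat x-x\|_\infty\le\pi\delta\ln d$, and (12) and (13) give
$$c\delta^{2\ell}\le C\varepsilon_j^{2\ell}+d^{-2\ell}+2\pi d^{1-2\ell}\delta.$$
Therefore
$$\|\hat x-x\|_\infty\le C(\varepsilon_j+1/d)\ln d.\tag{15}$$

*Step 4: The median.* Each $X_t$ enters five outputs. Let $\hat X_t$ be the median of its five estimates, and let $\varepsilon_*$ be the median of the five $\varepsilon_j$. If all inputs of these outputs are in range, then (15) bounds $|\hat X_t-X_t|$ with $\varepsilon_*$ in place of $\varepsilon_j$.

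Draw the offsets independently and uniformly. If $\varepsilon_*>\delta$, then three sums $X_{t'}+a_i$, with distinct pairs $(t',i)$, lie in a fixed set whose measure is at most $C\ln d/(d\delta)$ by (14).

These pairs are three edges of a bipartite graph, so they contain no cycle. They can be ordered so that each contains a variable absent from the earlier ones. Each variable has conditional density at most one given the others. The three sums thus have joint density at most one, and a union bound gives
$$\Pr(\varepsilon_*>\delta)\le C\Big(\frac{\ln d}{d\delta}\Big)^3,\qquad\mathbb E\varepsilon_*^2\le\frac{C(\ln d)^2}{d^2}.$$
Fix offsets for which the second bound holds, with a larger $C$, for all $M$ residues of $t$. This choice does not depend on $\eta$. By the Cauchy–Schwarz inequality, out-of-range events add at most $C(\ln d)^2/d^2$ to the squared error. Hence
$$\mathbb E(\hat X_t-X_t)^2\le\Delta^2:=C(\ln d)^4/d^2.\tag{16}$$

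For all but a bounded number of $t\in\mathbb J$, the estimate $\hat X_t$ is a function of $Y$. The Gaussian maximum-entropy bound on $h(R_s|Y)$ gives $\Lambda(s)\le\frac M2\ln(1+s\Delta^2)$. For $s\le d^2$ this implies (11), because $M\le2(M-1)$ and
$$(1+s\Delta^2)^2\le1+s\Delta^2(2+d^2\Delta^2).$$

*Step 5: High SNR.* Let $s>d^2$. For every real $v$, the mean of $\ln|v+\eta|$ over $\eta\in[\eta_0,2\eta_0]$ is at least $\ln(\eta_0/2e)$. We can therefore fix $\eta$, independently of $s$, so that
$$\mathbb E\ln|p_0'(X_t)|\ge\ln\eta_0-C.$$

Cut the real line into cells at the multiples of $1/d$ and at the zeros of $p_0'$. Let $G_t$ be the cell of $X_t$, and let $G=G_{\mathbb J}$. The grid interval containing $X_t$ contains on average at most one zero of $p_0'$, so $H(G_t\,|\,\lfloor dX_t\rfloor)\le1$. With (16),
$$H(G)\le n(\ln d+C),\qquad H(G|Y)\le Cn\ln\ln d+o(k).$$
We bound the remaining terms of
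$$h(R_s|Y)\le H(G|Y)+h(R_s|G)+h(Y|R_s,G)-h(Y|G).\tag{17}$$

First, $h(R_s|G)\le n(C-\ln d)$, since $s>d^2$.

Second, $p_0$ is injective on each cell. Writing $X_{<t}$ for the earlier samples in $\mathbb J$,
$$h(Y|G)\ge\sum_{j=1}^kh(Y_j|X_{<jM},G)=\sum_{j=1}^k\big[h(X_{jM}|X_{<jM},G)+\mathbb E\ln|p_0'(X_{jM})|\big].$$
The $n$ terms $h(X_t|X_{<t},G)$ are each at most $-\ln d$. Their sum is $h(X)-H(G)\ge-n(\ln d+C)$. Any $k$ of them thus sum to at least $-k\ln d-Cn$, and
$$h(Y|G)\ge k\ln(\eta_0/d)-Cn.$$

Third, let $\Gamma_j=\sum_i\sup_{G_{jM-i}}|p_i'|$, which is a function of $G$. Project each entry of $R_s$ onto the closure of its cell and apply the filter. The result differs from $Y_j$ by at most $\Gamma_j\max_i|Z_{jM-i}|/\sqrt s$. Hence
$$h(Y_j|R_s,G)\le\mathbb E\ln\Gamma_j-\tfrac12\ln s+C.$$

For in-range inputs, (13) gives $\Gamma_j\le C\eta_0(1+d\varepsilon_j)^{2\ell}\ln d$. By (14), $\Pr(d\varepsilon_j>u)\le C(\ln d)/u$ for the fixed offsets, so $\mathbb E\ln(1+d\varepsilon_j)\le C\ln\ln d$.

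For arbitrary inputs, the Markov and Chebyshev inequalities for polynomials give $|p'(v)|\le d^2(2+2|v|)^d$. Thus $\ln(\Gamma_j/\eta_0)\le Cd(1+\max_i|X_{jM-i}|)$, and out-of-range events contribute at most $C$ to its mean. Altogether,
$$h(Y|R_s,G)\le k\ln(\eta_0/\sqrt s)+Ck\ln\ln d.$$

Insert these bounds in (17), subtract $h(R_s|X)=\frac n2\ln(2\pi e/s)$, and divide by $k$. The result is
$$\Lambda(s)\le\frac{M-1}2\ln\frac s{d^2}+C\ln\ln d,$$
which implies (11). ∎

## Appendix E: Auxiliary Results

### A. Proof of Lemma 1

(a) The sequence $\alpha_k=h(S_1^{kM}|W_1^k)$ is subadditive along multiples of $P$, and $I(S_1^{kM};W_1^k)$ is nondecreasing in $k$. By Fekete's lemma, the rate exists and equals $M\bar h(\mathbf S)-\inf_{P|k}\alpha_k/k$, where $\bar h$ is the differential entropy rate. Mutual information is lower semicontinuous under weak convergence [12], and the law of $\mathbf S$ is fixed. Each $\alpha_k$ is thus upper semicontinuous, and so is the infimum.

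(b) Let $S'$ collect the $\ell-M$ entries of $S$ with nonpositive index. The eigenvalues of the covariance matrix of $(S,X)$ are bounded away from zero uniformly in $k$. Hence
$$0\le I(S;Y)-I(S_1^{kM};Y)\le h(S')-h(S'|S_1^{kM},X)=O(1).$$
By stationarity, $I(S;X)/k\to\bar I(\mathbf S^{(M)};\mathbf X^{(M)})$. Finally, $I(S;X)-I(S;Y)=I(S;X|Y)$.

(c) We have $\rho_-\Sigma_N\preceq\Sigma_S\preceq\rho_+\Sigma_N$. Choose coordinates in which $\Sigma_X$ is the identity and $\Sigma_S$ is diagonal. Its entries are $\rho_i/(1+\rho_i)$, and rescaling the entries of $S$ gives the stated form.

As a linear Gaussian observation of $X$, the vector $S$ therefore has an information matrix between $\rho_-\Sigma_X^{-1}\succeq(\rho_-/\kappa)\mathbf I$ and $\rho_+\Sigma_X^{-1}\preceq\rho_+\mathbf I$. An observation with a smaller information matrix can be simulated from one with a larger matrix, so data processing applies. ∎

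### B. Proof of Lemma 2

We use two standard facts.

- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a subset of Euclidean space is $C^2$ on an open subset of full measure in its domain [17].
- A system of $a+b$ polynomial equations, of degree at most $d_1$ in $a$ unknowns and at most $d_2$ in $b$ further unknowns, has at most $\binom{a+b}ad_1^ad_2^b$ isolated complex solutions [18].

As in [9], we select points on the fibers of $f$. Here the selection also depends on a covector $\lambda\in\mathbb R^k$. Put $m=n-k$. For a center $p\in\mathbb R^n$ and $y\in f(\mathbb R^n)$, let
$$E(y,\lambda)=\min_{f(x)=y}\big\{|x-p|^2+|Df(x)^T\lambda|^2\big\},\qquad q(y)=\int_{\mathbb R^k}e^{-E(y,\lambda)/2}d\lambda,$$
and set $q=0$ elsewhere. Using a fixed $x$ in the minimum and evaluating the Gaussian integral gives
$$q(f(x))\ge\frac{(2\pi)^{k/2}e^{-|x-p|^2/2}}{J_f(x)}.\tag{18}$$
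We claim that for almost every $p$,
$$\int q(y)\,dy\le32^n(2\pi)^kd^m.\tag{19}$$
The vector $f(U)$ has a density, so Gibbs' inequality gives $h(f(U))\le-\mathbb E\ln q(f(U))+\ln\int q$. Inserting (18) and (19) and letting $p\to0$ proves the lemma. It remains to prove (19).

*A symplectic identity.* By Sard's theorem, we may restrict the integral to regular values $y$. Select a minimizer $x(y,\lambda)$ semialgebraically, and put $\nu(y,\lambda)=Df(x)^T\lambda$. We work on an open set $O$ of full measure in the domain, on which these maps are $C^2$.

Since $f(x(y,\lambda))=y$, we have $\sum_i\nu_i\,\mathrm dx_i=\sum_j\lambda_j\,\mathrm dy_j$. Exterior differentiation gives
$$\sum_{i=1}^n\mathrm dx_i\wedge\mathrm d\nu_i=\sum_{j=1}^k\mathrm dy_j\wedge\mathrm d\lambda_j.$$
The $k$-th exterior power of this identity is
$$\sum_{\mathbb I}\det\frac{\partial(x_{\mathbb I},\nu_{\mathbb I})}{\partial(y,\lambda)}=1,$$
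where $\mathbb I$ ranges over the $k$-element subsets of $\{1,\dots,n\}$. Also $E\ge|x_{\mathbb I}-p_{\mathbb I}|^2+|\nu_{\mathbb I}|^2$. The area formula therefore yields
$$\int q\le\sum_{\mathbb I}\int_{\mathbb R^{2k}}e^{-(|u-p_{\mathbb I}|^2+|v|^2)/2}\,N_{\mathbb I}(u,v)\,du\,dv,\tag{20}$$
where $N_{\mathbb I}(u,v)$ counts the points $(y,\lambda)\in O$ with $x_{\mathbb I}=u$ and $\nu_{\mathbb I}=v$.

*Counting.* At each such point, the minimizer has a Lagrange multiplier $\mu\in\mathbb R^k$. Thus
$$x+\nabla^2(\lambda^Tf)(x)\,Df(x)^T\lambda-Df(x)^T\mu=p,\qquad(Df(x)^T\lambda)_{\mathbb I}=v.\tag{21}$$
With $x_{\mathbb I}=u$ fixed, these are $n+k$ equations in the other $m$ coordinates of $x$ and the $2k$ coordinates of $(\lambda,\mu)$. The system is square, since $m+2k=n+k$. Its degrees in the two groups are at most $2d$ and $2$. Distinct points $(y,\lambda)$ give distinct solutions, because $y=f(x)$.

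For each $u$, Sard's theorem shows that almost every $(p,v)$ is a regular value of the left side of (21). By Fubini's theorem, for almost every $p$ this holds for all $\mathbb I$ and almost all $(u,v)$. Every real solution is then nonsingular, hence isolated among the complex solutions. Therefore
$$N_{\mathbb I}(u,v)\le\binom{n+k}m(2d)^m2^{2k}\le16^nd^m.$$
There are at most $2^n$ sets $\mathbb I$, and each Gaussian integral in (20) equals $(2\pi)^k$. This proves (19). ∎
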